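\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\crefname{equation}{}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Self-Normalized Concentration under Uneven Forgetting:\\ Matching Bounds and a Failure of Kalman-Filter Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted least squares has a logarithmic self-normalized radius at every fixed time, and a union bound makes this radius time-uniform. We determine when other ways of forgetting share this property. For a class of recursive estimators that contains discounting and the Kalman filter, the optimal squared radius in dimension $d\ge2$ has order $d\kappa$, up to the usual additive log-determinant term. Here $\kappa$ is the ratio between the forgetting rates of well-measured and unmeasured directions. Discounting has $\kappa=1$. The mean-reverting Kalman filter with process variance $q$ needs a squared radius of order $\sqrt{d/q}$, which makes its confidence ellipsoid uninformative. The error of the random-walk filter can grow linearly in time, even with bounded covariates and a constant parameter. Bandit algorithms can also cause this failure themselves. With the mean-reverting filter, UCB and Thompson sampling incur linear regret on three fixed arms in the plane with a single change point. If the action set may change once, UCB has linear worst-case regret on stationary problems under every nondecreasing exploration schedule.
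\end{abstract}

\section{Introduction}\label{Sec:Intro}

Confidence sets in sequential learning rely on the fact that choosing covariates adaptively is nearly free. For a deterministic design, the squared self-normalized noise of ridge regression has order $d$. For an arbitrary adaptive design, it is larger by at most a logarithmic factor \citep{APS11}. An optimistic algorithm can therefore use the usual confidence ellipsoid after a mild inflation.

When the parameter drifts, the estimator has to forget. For exponential discounting, \citet{RVC19} claimed a bounded radius valid at all times. \citet{Wu26} disproved this claim and showed that the inequality survives at each fixed time, so that a union bound repairs it at logarithmic cost. The other standard way to forget is to add process noise in a Kalman filter. This is the update used by time-varying Gaussian process bandits \citep{BSC16,MK26}. The filter discards information quickly in directions that it has measured well, and slowly in the others. The weight of an old observation is then a matrix that depends on later covariates, and fixing the terminal time no longer makes it predictable. Hence even the fixed-time inequality, on which the repair rests, is in question.

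This paper shows that the fixed-time inequality fails by a polynomial factor, and identifies the quantity that governs it. \Cref{Thm:main} gives upper and lower bounds of order $d\kappa$ on the squared radius, where $\kappa$ measures how unevenly the rule forgets. An adaptive design can keep moving noise from a direction with short memory into a direction with long memory, where it accumulates. \Cref{Thm:bandit} shows that no adversary is needed for this to happen. It is enough that a bandit algorithm prefers the better-looking of two equally good arms. The filter then becomes confident that a third arm is bad, and it keeps this belief far beyond its nominal memory without observing that arm.

\paragraph{Relation to prior work.} Our starting point is the separation between fixed-time and time-uniform validity in \citet{Wu26}. The obstruction found there is scalar, non-adaptive and logarithmic. The one found here uses two directions and feedback, and it is polynomial. Our upper bound builds on the Gaussian mixture of \citet{PKL04} and \citet{APS11}. The guarantees of \citet{BSC16} and \citet{MK26} assume that the parameter is drawn from the filter's own model, whereas our parameter sequences are deterministic. \Cref{Sec:Related} compares the results with earlier lower bounds.

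\paragraph{Organization.} \Cref{Sec:Background} defines forgetting rules and the ratio $\kappa$. \Cref{Sec:Main} states the matching bounds and applies them to Kalman filters. \Cref{Sec:Upper} proves the upper bound. \Cref{Sec:Bandit} gives the bandit counterexample, and \cref{Sec:Related} discusses scope and related work. The appendices contain the remaining proofs.

\section{Background and Forgetting Rules}\label{Sec:Background}

\paragraph{Recursive estimation.} We observe $Y_t=X_t^\top\theta_t+\eta_t$. With respect to a filtration $(\mathcal F_t)$, the covariate $X_t\in\R^d$ is predictable with $\|X_t\|_2\le L$, and $\eta_t$ is adapted and conditionally $R$-sub-Gaussian. Starting from $V_0=\lambda I$ with $\lambda>0$ and $b_0=0$, the estimator first includes the new observation and then forgets:
\begin{equation}\label{Eq:recursion}
H_t=V_{t-1}+X_tX_t^\top,\qquad V_t=f(H_t),\qquad b_t=g(H_t)(b_{t-1}+Y_tX_t),\qquad \widehat\theta_t=V_t^{-1}b_t .
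\end{equation}
The scalar functions $f$ and $g$ act on eigenvalues. The noise part of $b_t$ is
\begin{equation}\label{Eq:noise}
S_t=g(H_t)(S_{t-1}+\eta_tX_t),\qquad S_0=0 .
\end{equation}
If $\theta_t\equiv0$, then $\|S_t\|_{V_t^{-1}}$ equals the estimation error $\|\widehat\theta_t-\theta_t\|_{V_t}$.

We call $(f,g)$ a \emph{forgetting rule} if $f:[\lambda,\infty)\to[\lambda,\infty)$ is nondecreasing, $g:[\lambda,\infty)\to(0,1)$ is continuous and nonincreasing, and the \emph{forgetting rate} $r\triangleq1-g$ satisfies
\begin{equation}\label{Eq:rule}
r(v)(v-\lambda)\le v-f(v)\le r(v)\,v\qquad\text{for all }v\ge\lambda .
\end{equation}
In words, a direction holding information $v$ loses a fraction $r(v)$ of it, and the regularizer may be exempt from this loss. Note that $f(\lambda)=\lambda$ and $g(v)v\le f(v)\le v$.

\paragraph{Discounting.} Take $g\equiv\gamma$ and $f(v)=\gamma v+(1-\gamma)\lambda$. Then $H_t=\lambda I+\sum_{s\le t}\gamma^{t-s}X_sX_s^\top$ and $S_t=\gamma\sum_{s\le t}\gamma^{t-s}\eta_sX_s$. This is discounted least squares, recorded just after the discount is applied.

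\paragraph{Kalman filtering.} Let $q\in(0,1)$ and $\phi=\sqrt{1-q}$. Consider the working model $\theta_1\sim\mathcal N(0,I)$ and $\theta_{t+1}=\phi\theta_t+\mathcal N(0,qI)$, with unit observation variance. Its predictive distribution for $\theta_{t+1}$ is $\mathcal N(\widehat\theta_t,V_t^{-1})$, where $\lambda=1$ and
\begin{equation}\label{Eq:Kalman}
f(v)=\frac{v}{\phi^2+qv},\qquad g(v)=\frac{\phi}{\phi^2+qv}.
\end{equation}
Condition \cref{Eq:rule} follows from $g(v)v=\phi f(v)$ and $f(v)-1=\phi g(v)(v-1)$. This \emph{mean-reverting filter} is the posterior of \citet{BSC16} for the linear kernel. If $L=1$, then $f(q^{-1/2}+1)=q^{-1/2}$ gives
\begin{equation}\label{Eq:Vrange}
I\preceq V_t\preceq q^{-1/2}I .
\end{equation}
Setting $\phi=1$ in \cref{Eq:Kalman} gives the \emph{random-walk filter}. Its eigenvalues can approach zero, so we treat it separately.

\paragraph{The forgetting ratio.} Spread evenly, the covariates supply information $L^2/d$ per direction and round. Define the level $v_*$ at which forgetting balances this supply, and the \emph{forgetting ratio} $\kappa$, by
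\[
v_*\,r(v_*)=\frac{L^2}{d},\qquad \kappa\triangleq\frac{r(v_*)}{r(\lambda)} .
\]
Throughout, we assume that forgetting is slow enough for the solution to satisfy $v_*\ge\max\{\lambda,2L^2\}$. Then $\kappa\ge1$, with equality for discounting.

\paragraph{Deterministic designs.} Let $\Sigma_0=0$ and $\Sigma_t=g(H_t)(\Sigma_{t-1}+X_tX_t^\top)g(H_t)$. Since $g(v)^2v\le f(v)$, induction gives $\Sigma_t\preceq V_t$. For a deterministic design, $\E[S_tS_t^\top]\preceq R^2\Sigma_t$, and hence $\E\|S_t\|^2_{V_t^{-1}}\le R^2d$ under every rule. Any dependence on $\kappa$ is therefore caused by adaptivity.

\section{Matching Bounds for the Fixed-Time Radius}\label{Sec:Main}

We first state the general result. We then describe the construction behind its lower bound and specialize to the two Kalman filters.

\subsection{The radius is governed by the forgetting ratio}

\begin{theorem}\label{Thm:main}
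Let $(f,g)$ be a forgetting rule.
\begin{enumerate}
\item[(a)] For every process as in \cref{Sec:Background}, every $t\ge1$ and every $\delta\in(0,1)$,
\[
\P\left(\|S_t\|_{V_t^{-1}}>R\sqrt{2\log\frac1\delta+d\log\frac{2v_*}{\lambda}+8d\kappa}\right)\le\delta .
\]
\item[(b)] Suppose that $d\ge2$ and $r(2v)\le D\,r(v)$ for all $v\ge\lambda$. There are $c,C>0$, depending only on $D$, such that the following holds if $\kappa\ge C$. For independent $\mathcal N(0,R^2)$ noise, there is one predictable design with $\|X_t\|_2\le L$ for which
\[
\P\left(\|S_t\|_{V_t^{-1}}\ge cR\sqrt{d\kappa}\right)\ge\frac45\qquad\text{for every sufficiently large }t .
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in \cref{Sec:Upper} and part (b) in \cref{App:lower}. Together they give a criterion. For $d\ge2$ and rules with a common $D$, a squared radius of the classical order $R^2d\log(2v_*/\lambda)$ is available at level $\delta=1/2$ \emph{if and only if} $\kappa=O(\log(2v_*/\lambda))$.

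Applying (a) with $\delta/(t(t+1))$ gives a time-uniform bound, as in \citet{Wu26}. No such allocation removes the term $d\kappa$, because (b) holds at each large time separately. The variance normalizer $\lambda I+\Sigma_t$, which is the analogue of the one in \citet{RVC19}, does not help either, because it is at most $2V_t$.

\subsection{A planar Gaussian construction}

The lower bound is built from the following two-dimensional statement.

\begin{lemma}\label{Lem:pump}
For every $B\ge1$ there are $c,C>0$ with the following property. Run \cref{Eq:recursion,Eq:noise} in $\R^2$, with functions $(F,\Gamma)$ in place of $(f,g)$ and independent standard Gaussian noise. Suppose that $v_1\ge Cv_2>0$, that $1/4\ge\alpha_1\ge C\alpha_2>0$, and that
\[
1-F(v_i)/v_i\in[\alpha_i/B,\alpha_i],\qquad 1-\Gamma(v_i)\in[\alpha_i/B,\alpha_i],\qquad i=1,2 .
\]
Start from a deterministic $V_0$ with eigenvalues $F(v_1),F(v_2)$, and from an $S_0$ independent of the noise with $\E[S_0S_0^\top]\preceq V_0$. Then there is a predictable design with $\|X_k\|_2^2\le\alpha_1v_1+\alpha_2v_2$ under which every $H_k$ has eigenvalues $v_1,v_2$, and the coordinate $Z_k$ of $S_k$ along the $v_2$-eigenvector satisfies
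\[
\P\bigl(Z_k^2\ge c\,v_2\,\alpha_1/\alpha_2\bigr)\ge9/10\qquad\text{for all }k\ge2/\alpha_2 .
\]
\end{lemma}

The proof is in \cref{App:pump}; here is the idea. There are two rank-one updates that exactly restore the forgotten eigenvalues. They rotate the eigenbasis by $\psi$ or $-\psi$, where $\psi^2\asymp\alpha_1\alpha_2v_2/v_1$. The coordinate $U_k$ of $S_k$ in the quickly forgotten direction has size $\sqrt{v_1}$, and its sign is known to the design. Choosing the rotation by this sign adds about $\psi|U_k|$ to $Z_k$ in every round. These increments never cancel, and they are remembered for $1/\alpha_2$ rounds. Their total has order $\psi\sqrt{v_1}/\alpha_2\asymp\sqrt{v_2\alpha_1/\alpha_2}$.

\subsection{Consequences for Kalman filters}

In this subsection $L=R=1$, and $c,C$ are positive universal constants.

\begin{corollary}[Mean-reverting filter]\label{Cor:OU}
Let $d\ge2$, $qd\le c$ and $\delta=1/2$. For every sufficiently large $t$, the smallest deterministic radius $\beta$ that satisfies $\P(\|S_t\|_{V_t^{-1}}>\beta)\le\delta$ for all processes obeys
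\[
c\sqrt{d/q}\le\beta^2\le C\sqrt{d/q}.
\]
\end{corollary}
\begin{proof}
Here $r(v)=q\bigl(v-\frac{\phi}{1+\phi}\bigr)/(1+q(v-1))$. Thus $r(2v)\le3r(v)$ for all $v\ge1$, and $qv/4\le r(v)\le qv$ on $[1,1/q]$. It follows that $v_*$ and $\kappa$ both have order $(qd)^{-1/2}$. Now apply \cref{Thm:main}.
\end{proof}

By \cref{Eq:Vrange}, the valid ellipsoid $\{\theta:\|\theta-\widehat\theta_t\|_{V_t}\le\beta\}$ then always contains a Euclidean ball with radius of order $d^{1/4}$. It does not shrink in any direction as $q\to0$.

\begin{corollary}[Random-walk filter]\label{Cor:RW}
Let $d=2$, $V_0=I$, $q\le1/4$ and $T\ge C/\sqrt q$. For $\theta_t\equiv0$ and independent standard Gaussian noise, there is a predictable design under which, with probability at least $9/10$,
\[
\|\widehat\theta_T\|_{V_T}^2\ge c\sqrt q\,T\qquad\text{and}\qquad\|\widehat\theta_T\|_2\ge c\,q^{3/4}\,T .
\]
\end{corollary}

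The proof is in \cref{App:RW}. By comparison, the filter's own standard deviation is at most $\sqrt{1+qT}$ in every direction.

\section{The Self-Normalized Argument with Forgetting}\label{Sec:Upper}

We prove \cref{Thm:main}(a) in two steps. The first charges the mixture for the information that the rule erases, and the second bounds this charge. By scaling the noise, take $R=1$. Write $\gamma=g(\lambda)$ and $r_*=r(v_*)\le1/2$.

\subsection{A mixture charged for erased information}

Define
\[
\Lambda_t=\|S_t\|^2_{V_t^{-1}}-\log\det(V_t/\lambda),\qquad
\Lambda_t^+=\|S_{t-1}+\eta_tX_t\|^2_{H_t^{-1}}-\log\det(H_t/\lambda).
\]
Completing the square gives
\[
e^{\Lambda_t^+/2}=\Bigl(\frac{\lambda}{2\pi}\Bigr)^{d/2}\int_{\R^d}e^{x^\top S_{t-1}-x^\top V_{t-1}x/2}\;e^{\eta_tx^\top X_t-(x^\top X_t)^2/2}\,dx .
\]
The last factor has conditional mean at most one, so $\E[e^{\Lambda_t^+/2}\mid\mathcal F_{t-1}]\le e^{\Lambda_{t-1}/2}$ by Tonelli's theorem.

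In an eigendirection of $H_t$ with eigenvalue $v$, forgetting multiplies the squared normalized noise by $g(v)^2v/f(v)\le g(v)\le\gamma$. Let $E_t=\log\det H_t-\log\det V_t$ be the erased information. Since $\log\det(H_t/\lambda)\ge0$, we get $\Lambda_t\le\gamma\Lambda_t^++E_t$. Put $B_t=\sum_{s\le t}\gamma^{t-s}E_s$ and $M_t=e^{(\Lambda_t-B_t)/2}$. Then $M_0=1$, and Jensen's inequality yields
\[
\E M_t\le\bigl(\E\, e^{(\Lambda_t^+-B_{t-1})/2}\bigr)^\gamma\le(\E M_{t-1})^\gamma\le1 .
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{Eq:charged}
\|S_t\|^2_{V_t^{-1}}\le2\log(1/\delta)+\log\det(V_t/\lambda)+B_t .
\end{equation}

\subsection{Bounding the charge}

By \cref{Eq:rule}, $v-f(v)\ge r_*(v-v_*)$ for all $v\ge\lambda$. Since $r_*dv_*=L^2$, this gives $\tr V_t\le(1-r_*)\tr H_t+L^2$. Also $\tr H_{t+1}\le\tr V_t+L^2$ and $\tr H_1\le2dv_*$. By induction, $\tr V_t\le\tr H_t\le2dv_*$, and hence $\log\det(V_t/\lambda)\le d\log(2v_*/\lambda)$.

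For $v\le v_*$, we have $\log(v/f(v))\le-\log(1-r_*)\le2r_*$. For $v\ge v_*$, we have $f(v)\ge f(v_*)\ge v_*/2$, so $\log(v/f(v))\le2(v-f(v))/v_*$. Summing over eigenvalues,
\[
E_s\le2dr_*+\frac2{v_*}(\tr H_s-\tr V_s)\le4dr_*+\frac2{v_*}(\tr V_{s-1}-\tr V_s).
\]
Summation by parts gives $\sum_{s\le t}\gamma^{t-s}(\tr V_{s-1}-\tr V_s)\le\max_{s<t}\tr V_s\le2dv_*$. Therefore $B_t\le4d\kappa+4d\le8d\kappa$. Substituting into \cref{Eq:charged} completes the proof. \qed

\section{Where Kalman-Filter Bandits Fail}\label{Sec:Bandit}

An invalid confidence set need not cause large regret \citep{BAJC26}, and the design in \cref{Lem:pump} is chosen to do harm. We now show that the standard algorithms produce a harmful design on their own.

\subsection{A three-armed counterexample}

Let $(\widehat\theta_t,V_t)$ be the mean-reverting filter \cref{Eq:Kalman}, and let $\beta_t>0$ be a deterministic exploration schedule. In round $t$, \emph{Kalman-UCB} plays an available arm that maximizes $x^\top\widehat\theta_{t-1}+\beta_t\|x\|_{V_{t-1}^{-1}}$. This is TV-GP-UCB \citep{BSC16} with the linear kernel. \emph{Kalman-TS} draws $\widetilde\theta_t\sim\mathcal N(\widehat\theta_{t-1},\beta_t^2V_{t-1}^{-1})$ and maximizes $x^\top\widetilde\theta_t$. For action sets $\mathcal A_t$, the dynamic regret is
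\[
\mathrm{Reg}_T=\sum_{t\le T}\max_{x\in\mathcal A_t}(x-X_t)^\top\theta_t .
\]
The noise is independent standard Gaussian, exactly as the filter assumes. Define three unit vectors and a time by
\[
x^+=(\phi,\sqrt q),\qquad x^-=(-\phi,\sqrt q),\qquad x^0=(0,1),\qquad t_0=\lceil1/(4q)\rceil .
\]

\begin{theorem}\label{Thm:bandit}
There are universal constants $q_0,c>0$ such that the following hold whenever $q\le q_0$ and $1/q\le T\le\exp(q^{-1/50})$.
\begin{enumerate}
\item[(a)] Let $\mathcal A_t\equiv\{x^+,x^-,x^0\}$. Let $\theta_t=(0,-1)$ for $t\le t_0$ and $\theta_t=(0,1)$ afterwards. Run either algorithm with $\beta_t\le q^{-1/50}$ for all $t\le T$. With probability at least $1-1/T$, the optimal arm $x^0$ is never played in rounds $t_0+1,\dots,T$, and $\mathrm{Reg}_T\ge T/2$.
\item[(b)] For every nondecreasing schedule $(\beta_t)$, there is an instance in $\R^2$ on which Kalman-UCB has $\E\,\mathrm{Reg}_T\ge cT$. Its parameter is constant. Its action sets are deterministic, have at most three arms, and change at most once. The parameter and the arms have norm at most one.
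\end{enumerate}
\end{theorem}

For large $T$, the theorem covers every tuning $q=T^{-a}$ with $0<a\le1$, and part (a) covers every polylogarithmic schedule. Part (b) shows that enlarging the radius cannot repair Kalman-UCB. In contrast, the discounted algorithm of \citet{WZZ23,WZZ26}, with $\gamma=1-T^{-1/2}$ and the union-bound radius of \citet{Wu26}, has regret $\widetilde O(T^{3/4})$ on all of these instances.

\subsection{Why the filter does not recover}

The proof is in \cref{App:bandit}; we describe the mechanism informally. The arms $x^+$ and $x^-$ have equal means, and the algorithm tends to play the one that it currently overestimates. Its prediction residuals are therefore negative on average, with mean of order $-q^{1/4}$. The filter attributes part of each residual to the second coordinate, with a gain of order $q^{1/2}$. It remembers that coordinate for about $1/q$ rounds. The estimated reward of $x^0$ is thus pushed towards order $-q^{-1/4}$, while its posterior standard deviation is at most one. Old evidence against $x^0$ is indeed forgotten, but the algorithm keeps creating new evidence from noise. A bonus of order $q^{-1/4}$ standard deviations would overcome this bias. By \cref{Eq:Vrange}, such a bonus has at least constant size even for the best-measured arm, so it also causes linear regret.

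\section{Related Work and Consequences}\label{Sec:Related}

\subsection{Scope of the results}

Discounting and process noise are closely related algebraically \citep{LB24}. \Cref{Thm:main,Thm:bandit} show that a frequentist analysis of the first cannot be transferred to the second when covariates are adaptive. Within our class, a logarithmic radius requires nearly equal forgetting rates across the information levels from $\lambda$ to $v_*$.

Our lower bound matches the term $d\kappa$, but not the additive logarithmic term. Rules that forget along the latest covariate, rather than along eigenvectors, are not covered. \Cref{Thm:bandit} concerns the mean-reverting filter with unit prior and noise variances. It makes no claim for $T<1/q$ or for a prior variance that shrinks with $q$. Its constants and the exponent $1/50$ are not optimized. The proof that $x^0$ is not played after $t_0$ allows any $\theta_t=(0,\vartheta_t)$ with $|\vartheta_t|\le1$ in those rounds, so the jump may be replaced by a slow drift.

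\subsection{Closest earlier results}

\paragraph{Adaptive designs without forgetting.} \citet{LW82} showed that feedback can make least squares inconsistent. \citet{Lat23} showed that the logarithmic cost of adaptivity is unavoidable in linear regression, with polynomial consequences for kernel regression. \citet{CQRZ26} showed that the unregularized self-normalized process can grow linearly when $d\ge2$. Those constructions also use the interaction between directions. In \cref{Thm:main}, the dimension is fixed, the covariates are bounded, and the eigenvalues stay in $[\lambda,2dv_*]$. Without forgetting, these conditions would give a logarithmic bound.

\paragraph{Bias in bandit algorithms.} The negative bias of adaptively collected sample means is well known \citep{NTTZ18}. \citet{HB20} amplified a selection bias across many dimensions to make linear Thompson sampling fail without posterior inflation. In \cref{Thm:bandit}, the amplification comes from the two memory lengths, and two dimensions suffice.

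\paragraph{Filtering and forgetting.} \citet{BSC16} and \citet{MK26} bound the regret of TV-GP-UCB when the rewards follow its prior. This is consistent with \cref{Thm:bandit}, where the first coordinate is more stable than the prior expects. Forgetting eigendirections at different rates goes back at least to \citet{PPH92}. Recursive bounds on exponential moments, like the one in \cref{Sec:Upper}, are used for tracking problems by \citet{CDH21}.

\appendix

\section{Proofs for Section~\ref{Sec:Main}}

\subsection{Proof of Lemma~\ref{Lem:pump}}\label{App:pump}

Implicit constants depend only on $B$, and $C$ is taken large in terms of $B$. Write $\Gamma_i=\Gamma(v_i)$, $\Delta_i=v_i-F(v_i)\asymp\alpha_iv_i$, $a=F(v_1)-F(v_2)\asymp v_1$, and $\nu=\sqrt{v_2\alpha_1/\alpha_2}$. Define $\psi\in(0,\pi/2)$ by
\[
s\triangleq\sin^2\psi=\frac{\Delta_1\Delta_2}{a(v_1-v_2)}\asymp\frac{\alpha_1\alpha_2v_2}{v_1}.
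\]
For large $C$, we have $s\le\alpha_2$.

\paragraph{The design.} Suppose that $V_k$ has orthonormal eigenvectors $e_1,e_2$ with eigenvalues $F(v_1),F(v_2)$. Write $S_k=U_ke_1+Z_ke_2$, and choose $\sigma\in\{\pm1\}$ with $\sigma U_k=|U_k|$. Set
\[
e_1'=\cos\psi\,e_1-\sigma\sin\psi\,e_2,\qquad e_2'=\sigma\sin\psi\,e_1+\cos\psi\,e_2,\qquad H=v_1e_1'e_1'^\top+v_2e_2'e_2'^\top .
\]
In the basis $(e_1',e_2')$, the matrix $H-V_k$ has diagonal entries $\Delta_1+as$ and $\Delta_2-as$. Its squared off-diagonal entry is $a^2s(1-s)$. Its trace is therefore $\Delta_1+\Delta_2>0$, and its determinant is
\[
\Delta_1\Delta_2-as(a+\Delta_1-\Delta_2)=\Delta_1\Delta_2-as(v_1-v_2)=0 .
\]
Hence $H-V_k=X_{k+1}X_{k+1}^\top$ for a vector $X_{k+1}=\xi_1e_1'\pm\xi_2e_2'$, where $\xi_1^2=\Delta_1+as$ and $\xi_2^2=\Delta_2-as\ge0$. This vector is predictable, its squared norm is $\Delta_1+\Delta_2$, and it gives $H_{k+1}=H$. Note that $\xi_1^2\asymp\alpha_1v_1$ and $\xi_2^2\le\alpha_2v_2$.

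Use $(e_1',e_2')$ as the next basis, and put $\rho_i=\Gamma_i\cos\psi$. Then $1-\rho_i\in[\alpha_i/B,2\alpha_i]$, and
\begin{align*}
U_{k+1}&=\rho_1U_k-\sigma\Gamma_1\sin\psi\,Z_k+\Gamma_1\xi_1\eta_{k+1},\\
Z_{k+1}&=\rho_2Z_k+\Gamma_2\sin\psi\,|U_k|\pm\Gamma_2\xi_2\eta_{k+1},
\end{align*}
with predictable signs.

\paragraph{A comparison process.} Let $u_0=0$ and $u_{k+1}=\rho_1u_k+\Gamma_1\xi_1\eta_{k+1}$, and define
\[
W_k=\Gamma_2\sin\psi\sum_{i<k}\rho_2^{k-1-i}|u_i| .
\]
Each $u_i$ is centered Gaussian with $\Var u_i\lesssim v_1$, and $\Var u_i\gtrsim v_1$ for $i\ge1/\alpha_1$. Since $\sqrt{sv_1}/\alpha_2\asymp\nu$, we have $\|W_k\|_{L^2}\lesssim\nu$ for all $k$. For $k\ge2/\alpha_2$, the terms with $k-1-i\le1/\alpha_2$ give $\E W_k\gtrsim\nu$.

The linear map from $(\eta_i)$ to $(u_i)$ has operator norm at most $\xi_1/(1-\rho_1)$. The Gaussian Poincar\'e inequality for Lipschitz functions therefore gives
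\[
\Var W_k\le\frac{s}{1-\rho_2^2}\cdot\frac{\xi_1^2}{(1-\rho_1)^2}\lesssim v_2 .
\]

\paragraph{The comparison error.} The recursion for $U$ gives
\[
|U_i-u_i|\le\rho_1^i|U_0|+\sin\psi\sum_{j<i}\rho_1^{i-1-j}|Z_j| .
\]
Unroll the recursion for $Z$ and insert this bound. The noise terms are orthogonal in $L^2$, and $\E U_0^2\le v_1$ and $\E Z_0^2\le v_2$. Hence
\begin{align*}
\|Z_k-W_k\|_{L^2}
&\le\sqrt{v_2}+\frac{\xi_2}{\sqrt{1-\rho_2^2}}+\frac{\sqrt{sv_1}}{1-\rho_1}+\frac{s\,\max_{i<k}\|Z_i\|_{L^2}}{(1-\rho_1)(1-\rho_2)}\\
&\lesssim\sqrt{v_2}+\frac{v_2}{v_1}\max_{i<k}\|Z_i\|_{L^2}.
\end{align*}
For large $C$, induction gives $\sup_k\|Z_k\|_{L^2}\lesssim\nu$. Consequently,
\[
\|Z_k-\E W_k\|_{L^2}\lesssim\sqrt{v_2}+\nu v_2/v_1\lesssim\nu/\sqrt C .
\]
Since $\E W_k\gtrsim\nu$ for $k\ge2/\alpha_2$, Chebyshev's inequality proves the lemma. \qed

\subsection{Proof of Theorem~\ref{Thm:main}(b)}\label{App:lower}

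Take $R=1$. Choose $m=\lfloor d/2\rfloor$ orthogonal coordinate planes and place the covariates in them cyclically. All matrices remain block diagonal. Between successive observations, a plane undergoes $m$ forgetting steps. It therefore follows the planar recursion with
\[
F=f^{\circ m},\qquad\Gamma(v)=\prod_{j=0}^{m-1}g\bigl(f^{\circ j}(v)\bigr),
\]
where $f^{\circ j}$ is the $j$-th iterate. Set $v_1=v_*/2$, $v_2=4\lambda$ and $\alpha_i=m\,r(v_i)$.

\paragraph{The hypotheses of the lemma.} The doubling condition gives $\kappa\le D^{\lceil\log_2(v_*/\lambda)\rceil}$, so $v_1/v_2$ is large when $\kappa$ is. It also gives $\alpha_1/\alpha_2\ge\kappa/D^3$. Moreover, $\alpha_1\le L^2/(2v_*)\le1/4$ and $\alpha_1v_1\le L^2/4$. By \cref{Eq:rule},
\begin{equation}\label{Eq:slack}
v-F(v)\le m\,r(v)v\le L^2/4\qquad\text{for }\lambda\le v\le v_1 .
\end{equation}
In particular, the first $m$ iterates $w$ of $v_i$ lie in $[3v_i/4,v_i]$. They satisfy $r(v_i)/D\le r(w)\le r(v_i)$ and $w-\lambda\ge v_i/2$. Using \cref{Eq:rule} again, $1-F(v_i)/v_i\in[\alpha_i/(2D),\alpha_i]$. Similarly, $\alpha_i\ge1-\Gamma(v_i)\ge1-e^{-\alpha_i/D}\ge\alpha_i/(2D)$. So we may take $B=2D$.

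\paragraph{Reaching the initial state.} Suppose that a symmetric $2\times2$ matrix has eigenvalues $a_1\ge a_2$, and that $h_1\ge a_1\ge h_2\ge a_2$. Then adding some $xx^\top$ with $\|x\|_2^2=h_1+h_2-a_1-a_2$ produces the eigenvalues $h_1,h_2$. Indeed, as $x$ turns from the first eigenvector to the second, the smaller eigenvalue moves continuously from $a_2$ to $\min\{a_1,a_2+\|x\|_2^2\}\ge h_2$.

Let $h_1\ge h_2$ be the eigenvalues of a plane's block of $H_t$ at its successive visits. First update $h_1\leftarrow\min\{F(h_1)+L^2/2,v_1\}$, using covariates along the top eigenvector, until $h_1=v_1$. Then keep $h_1=v_1$ and update $h_2\leftarrow\min\{F(h_2)+L^2/2,v_2\}$ until $h_2=v_2$. By \cref{Eq:slack}, each step uses $\|X_t\|_2\le L$, and it either reaches its target or gains at least $L^2/4$. This initial design is finite and deterministic. By \cref{Sec:Background}, it ends in a state with $\E[SS^\top]\preceq V$, as the lemma requires.

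\paragraph{Combining the planes.} Run the design of \cref{Lem:pump} in each plane, and fix a large $t$. Each plane has then completed some or all of the $m$ forgetting steps that follow its latest observation, say the $k$-th. Its smaller eigenvalue is at most $v_2$. The corresponding coordinate of $S_t$ is at least $|Z_k|$ in absolute value, because the remaining steps only shrink it. Thus each plane contributes at least $c\kappa/D^3$ to $\|S_t\|^2_{V_t^{-1}}$ with probability at least $9/10$. By Markov's inequality, with probability at least $4/5$, at least $m/2\ge d/6$ planes do so. \qed

\subsection{Proof of Corollary~\ref{Cor:RW}}\label{App:RW}

Here $1-f(v)/v=1-g(v)=qv/(1+qv)$. Apply \cref{Lem:pump} with $(F,\Gamma)=(f,g)$, $B=2$, $v_1=1/(2\sqrt q)$, $v_2=8/(qT)$ and $\alpha_i=qv_i$. Both $v_1/v_2$ and $\alpha_1/\alpha_2$ equal $\sqrt qT/16$, which is large. Also $v-f(v)\le1/4$ for $v\le v_1$.

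Use the initial design of \cref{App:lower} with one change. Between its two phases, hold $h_1=v_1$ until the unobserved eigenvalue $1/(1+qt)$ is at most $v_2$. This initial design takes at most $4v_1+T/8+4v_2+3\le T/2$ rounds, so more than $2/\alpha_2=T/4$ rounds remain. At time $T$, the lemma gives $Z^2\ge cv_1$ with probability at least $9/10$. Finally, $\|\widehat\theta_T\|_{V_T}^2\ge Z^2/v_2$ and $\|\widehat\theta_T\|_2\ge|Z|/v_2$. \qed

\section{Proof of Theorem~\ref{Thm:bandit}}\label{App:bandit}

Write $h=\sqrt q$ and $\ell=q^{-1/50}=h^{-1/25}$. We treat two cases together.
\begin{itemize}
\item \emph{Case I} is the setting of part (a). Put $K=\lceil\ell^5\rceil$ and $A=K/2$.
\item \emph{Case II} is Kalman-UCB with $\beta_t\le c_0h^{-1/2}$ and $\theta_t\equiv(0,1)$. The arms $x^\pm$ are always available, and $x^0$ is available only after $t_0$. Put $K=2$ and $A=8c_0h^{-1/2}$.
\end{itemize}
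Here $c_0\le1/2000$ is a universal constant fixed in \cref{App:drift}. Constants in $O(\cdot)$ are universal and do not depend on $c_0$. We take $q_0$ small after fixing $c_0$. In particular, $K\le h^{-1/2}$ and $A\ge\ell^3$.

We show that in both cases, with probability at least $1-1/T$, the arm $x^0$ is not played after $t_0$. Write
\[
V_t=\begin{pmatrix}a_t&p_t\\p_t&j_t\end{pmatrix},\qquad b_t=\begin{pmatrix}y_t\\z_t\end{pmatrix},\qquad G_t=g(H_t)=\phi^{-1}(I-qV_t).
\]
Let $N_t$ count the plays of $x^0$ up to time $t$, and let $\tau=\max\{t\le T:N_t\le K-2\}$.

\subsection{A high-probability event}

Let $\sigma_t\in\{\pm1\}$ indicate which of $x^\pm$ has the larger score in round $t$, agreeing with the played arm if one of them is played. For Kalman-TS, let $\bar\sigma_t$ be the mean of $\sigma_t$ given the first $t-1$ rounds. For Kalman-UCB, let $\bar\sigma_t=\sigma_t$. Starting from $u_0=w_0=0$, define
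\[
u_t=(1-h)(u_{t-1}+\sigma_t\eta_t),\qquad w_t=(1-h)(w_{t-1}+h\sigma_t).
\]
Then $|w_t|\le1-h$. Since $\sigma_t$ is chosen before $\eta_t$, the variables $\sigma_t\eta_t$ are independent standard Gaussians. Thus $u$ is a Gaussian autoregression with $\Var u_t\le1/h$, and $\E|u_t|\ge1/(2\sqrt h)$ for $t\ge1/h$ when $h$ is small.

For $0\le s<t\le T$, write $n=t-s$, and let an unlabelled sum run over $i=s+1,\dots,t$. With probability at least $1-1/T$, the following hold for all such $s,t$:
\begin{gather}
|\eta_t|\le\ell,\qquad|u_t|\le\ell/\sqrt h,\qquad\sum_{i\le t}\eta_i\one\{X_i=x^0\}\le N_t/4+\ell^2,\label{Eq:G1}\\
\Bigl|\sum\eta_i\one\{X_i\ne x^0\}\Bigr|\le\ell\sqrt n,\qquad\Bigl|\sum(w_{i-1}+h\sigma_i)\sigma_i\eta_i\Bigr|\le\ell\sqrt n,\label{Eq:G2}\\
\sum|u_{i-1}|\ge\frac n{2\sqrt h}-h^{-3/2}-\frac{\ell\sqrt n}h,\qquad\sum(\bar\sigma_i-\sigma_i)u_{i-1}\le\frac{\ell\sqrt n}h,\label{Eq:G3}\\
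\widetilde\theta_{t,2}\le\widehat\theta_{t-1,2}+\ell\beta_t\|x^0\|_{V_{t-1}^{-1}}\qquad\text{(for Kalman-TS).}\label{Eq:G4}
\end{gather}
The last bound in \cref{Eq:G1} is Ville's inequality for $\exp(\frac12\sum_{i\le t}\eta_i\one\{X_i=x^0\}-N_t/8)$. The first bound in \cref{Eq:G3} is Gaussian concentration, since the sum is a $(\sqrt n/h)$-Lipschitz function of $(\sigma_i\eta_i)$. The second is Azuma's inequality, after truncating $u_{i-1}$ at $\ell/\sqrt h$. The others are sub-Gaussian tail bounds. There are $O(T^2)$ events, each failing with probability at most $2e^{-\ell^2/2}$, and $T\le e^\ell$. A union bound gives the stated probability.

From now on, we work on this event. All estimates in \cref{App:compare,App:choice,App:drift} concern times up to $\tau$.

\subsection{Comparing the filter with \texorpdfstring{$(u,w)$}{(u,w)}}\label{App:compare}

\paragraph{The matrix.} By \cref{Eq:Vrange}, $I\preceq V_t\preceq I/h$. The formula for a $2\times2$ inverse gives
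\[
V_t=(\det G_t)\bigl(H_t+q\phi^{-2}(\det H_t)I\bigr).
\]
Hence
\begin{equation}\label{Eq:p}
p_t=(\det G_t)(p_{t-1}+X_{t,1}X_{t,2}),\qquad a_t\ge(\det G_t)(a_{t-1}+X_{t,1}^2).
\end{equation}
Every arm satisfies $|x_1x_2|\le2hx_1^2$, so induction gives $|p_t|\le2ha_t\le2$.

Since $f$ is concave, Jensen's inequality gives $j_t\le f(j_{t-1}+X_{t,2}^2)$. Also $f(v)\le v-q$ for $v\ge2$. It follows by induction that $j_t\le2+N_t\le K$.

On $[1,2/h]$, we have $f(v)=v-qv^2+O(h)$. Therefore $a_t=a_{t-1}+X_{t,1}^2-qa_{t-1}^2+O(h)$. The deficit $\Delta_t=1/h-a_t\ge0$ satisfies $1-qa_t^2\ge h\Delta_t$, so
\[
\Delta_t\le(1-h)\Delta_{t-1}+\one\{X_t=x^0\}+O(h),\qquad\text{and hence}\qquad\Delta_t\le(1-h)^t/h+O(K).
\]
Now $(G_t)_{11}=\phi^{-1}(1-h+q\Delta_t)$, $(G_t)_{22}=1+O(Kq)$ and $(G_t)_{12}=O(q)$. Thus
\begin{equation}\label{Eq:gates}
(G_t)_{11}\text{ and }\det G_t\text{ both equal }1-h+O\bigl(h(1-h)^t+Kq\bigr).
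\end{equation}
Since $\sum_{t\ge1}h(1-h)^t\le1$ and $Kq\le h^{3/2}$, a product of $k$ consecutive terms of either sequence is $O((1-h/2)^k)$.

\paragraph{The vector.} The formula $\|b\|_{V^{-1}}^2=\sup_x(2x^\top b-\|x\|_V^2)$ shows that an observation increases $\|b\|^2_{V^{-1}}$ by at most $Y_t^2\le4\ell^2$. Forgetting then multiplies it by at most $1-q$. So $\|b_t\|_{V_t^{-1}}\le2\ell/h$, which gives the crude bound
\begin{equation}\label{Eq:crude}
|z_t|\le2\ell\sqrt K/h .
\end{equation}
The first coordinate satisfies $y_t=(G_t)_{11}(y_{t-1}+Y_tX_{t,1})+(G_t)_{12}(z_{t-1}+Y_tX_{t,2})$. When $X_t\ne x^0$, we have $Y_tX_{t,1}=\sigma_t\eta_t+O(h)$ and $X_{t,1}X_{t,2}=h\sigma_t+O(hq)$. Subtract the recursions for $u$ and $w$, and use \cref{Eq:G1,Eq:p,Eq:gates,Eq:crude}:
\begin{align*}
y_t-u_t&=(G_t)_{11}(y_{t-1}-u_{t-1})+O\bigl(\ell\sqrt h(1-h)^t+K\ell h+\ell\one\{X_t=x^0\}\bigr),\\
p_t-w_t&=(\det G_t)(p_{t-1}-w_{t-1})+O\bigl(h(1-h)^t+Kq+h\one\{X_t=x^0\}\bigr).
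\end{align*}
We have $\sum_{i=1}^th(1-h)^i(1-h/2)^{t-i}\le2(1-h/2)^t$ and $N_t\le K$. Unrolling therefore gives
\begin{equation}\label{Eq:compare}
|y_t-u_t|=O\bigl(\ell h^{-1/2}(1-h/2)^t+K\ell\bigr),\qquad|p_t-w_t|=O\bigl((1-h/2)^t+Kh\bigr).
\end{equation}
In particular, $|y_t|=O(\ell/\sqrt h)$.

\subsection{The choice of arm}\label{App:choice}

Let $P_t=(V_t^{-1})_{22}\in[1/K,1]$ and $\omega_t=a_t\widehat\theta_{t,1}$. Solving $V_t\widehat\theta_t=b_t$ gives
\[
\widehat\theta_{t,2}=P_t(z_t-p_ty_t/a_t),\qquad\omega_t=y_t-p_t\widehat\theta_{t,2}.
\]
Since $|p_ty_t/a_t|\le2h|y_t|\le1$, we obtain
\begin{equation}\label{Eq:estimate}
\widehat\theta_{t,2}\le P_t(z_t+1),\qquad|\omega_t-u_t|\le\varepsilon_t\triangleq|y_t-u_t|+2|z_t|+2 .
\end{equation}

\paragraph{A low value of $z_t$ excludes $x^0$.} The larger UCB score of $x^\pm$ in round $t+1$ is at least $h\widehat\theta_{t,2}$. So Kalman-UCB can play $x^0$ only if $\widehat\theta_{t,2}\ge-2\beta_{t+1}\sqrt{P_t}$. Kalman-TS can play $x^0$ only if $\widetilde\theta_{t+1,2}\ge0$, which by \cref{Eq:G4} requires $\widehat\theta_{t,2}\ge-\ell\beta_{t+1}\sqrt{P_t}$. By \cref{Eq:estimate}, playing $x^0$ thus requires $z_t\ge-1-\ell^2\sqrt K$ in Case I, and $z_t\ge-1-2\sqrt2c_0h^{-1/2}$ in Case II. In both cases,
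\begin{equation}\label{Eq:exclude}
z_t\le-A/2\quad\Longrightarrow\quad X_{t+1}\ne x^0 .
\end{equation}

\paragraph{The preferred sign follows $u_t$.} Put $\mu=1$ for Kalman-UCB and $\mu=1/(12\ell)$ for Kalman-TS. We claim that
\[
\bar\sigma_{t+1}\omega_t\ge\mu\Bigl(|\omega_t|-\frac1{4\sqrt h}\Bigr).
\]
For Kalman-UCB, the bonuses of $x^+$ and $x^-$ differ by at most $\beta_{t+1}\|x^++x^-\|_{V_t^{-1}}\le2h\beta_{t+1}$. Since $ha_t\le1$, this gives $\sigma_{t+1}\omega_t\ge-2\beta_{t+1}$, and hence $\sigma_{t+1}\omega_t\ge|\omega_t|-4\beta_{t+1}$. The claim follows from $\beta_{t+1}\le1/(16\sqrt h)$.

For Kalman-TS, $\sigma_{t+1}$ is the sign of $a_t\widetilde\theta_{t+1,1}$. This variable is conditionally Gaussian with mean $\omega_t$ and variance $\beta_{t+1}^2(a_t+p_t^2P_t)\le4\ell^2/h$. So $\bar\sigma_{t+1}\omega_t\ge0$. Moreover, if $|\omega_t|\ge1/(4\sqrt h)$, then $|\bar\sigma_{t+1}|\ge2\Phi(1/(8\ell))-1\ge\mu$, where $\Phi$ is the standard normal distribution function. This proves the claim.

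Combining the claim with \cref{Eq:estimate},
\begin{equation}\label{Eq:sign}
\bar\sigma_{t+1}u_t\ge\mu\Bigl(|u_t|-\frac1{4\sqrt h}\Bigr)-2\varepsilon_t .
\end{equation}

\subsection{The second coordinate drifts downward}\label{App:drift}

The second row of $(\phi^2I+qH_t)b_t=\phi(b_{t-1}+Y_tX_t)$, together with $(H_t)_{12}=p_t/\det G_t$, gives
\begin{equation}\label{Eq:z}
z_t-z_{t-1}=Y_tX_{t,2}-(1+O(h))\,q\,p_ty_t+O(Kq|z_t|).
\end{equation}
By \cref{Eq:crude}, this implies $|z_t-z_{t-1}|\le3\ell$.

Let $J_t=\sum_{i\le t}Y_i\one\{X_i=x^0\}$. Fix $s<t\le\tau$ such that $|z_i|\le2A$ for all $s\le i\le t$, and put
\[
\mathcal E=\ell\sqrt h+\ell h\sqrt n+KAqn .
\]
On rounds with $X_i\ne x^0$, we have $Y_iX_{i,2}=h\eta_i+O(q)$. Sum \cref{Eq:z}, and use \cref{Eq:G2} for these rounds and \cref{Eq:compare} to replace $p_iy_i$ by $w_iu_i$. This gives
\[
z_t-z_s=J_t-J_s-q\sum u_iw_i+O(\mathcal E).
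\]
The definitions of $u$ and $w$ yield the identity
\[
(1-h)^{-2}u_iw_i-u_{i-1}w_{i-1}=h\sigma_iu_{i-1}+(w_{i-1}+h\sigma_i)\sigma_i\eta_i .
\]
Summing it and using \cref{Eq:G1,Eq:G2},
\[
q\sum u_iw_i=\frac{(1-h)^2}{2-h}\,q\sum\sigma_iu_{i-1}+O(\mathcal E),
\]
and the fraction lies in $[1/3,1/2]$. By \cref{Eq:compare}, $q\sum\varepsilon_{i-1}=O(\mathcal E)$. Hence \cref{Eq:G3,Eq:sign} give
\[
q\sum\sigma_iu_{i-1}\ge\frac\mu4h^{3/2}n-O(\mathcal E).
\]
Altogether, $z_t-z_s\le J_t-J_s-\frac\mu{12}h^{3/2}n+C_1\mathcal E$ for a universal constant $C_1$.

We now absorb the error. First, $C_1KAq\le\frac\mu{48}h^{3/2}$. In Case II this holds once $c_0$ is small enough, which fixes $c_0$. In Case I it holds because $KA\sqrt h=O(\ell^{-5/2})$ and $\mu\ge1/(12\ell)$. Second, $C_1\ell h\sqrt n\le\frac\mu{48}h^{3/2}n+O(\ell^2\sqrt h/\mu)$, and $\ell^2\sqrt h/\mu\to0$ as $q\to0$. Therefore, whenever $t\le\tau$ and $|z_i|\le2A$ on $[s,t]$,
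\begin{equation}\label{Eq:drift}
z_t-z_s\le J_t-J_s-\frac\mu{24}h^{3/2}(t-s)+1 .
\end{equation}

\subsection{The third arm is abandoned}

Let $\zeta$ be the first time at which $z_t\le-A$. For $t\le t_0$, we have $J_t\le\ell^2-\frac34N_t$. This follows from \cref{Eq:G1} in Case I, and from $J_t=N_t=0$ in Case II. We claim that
\begin{equation}\label{Eq:entry}
z_t\le\ell^2+1-\frac34N_t-\frac\mu{24}h^{3/2}t\qquad\text{for }t\le\min\{\zeta,\tau,t_0\}.
\end{equation}
Indeed, if this holds before time $t$, then $-A<z_i\le\ell^2+1$ for $i<t$. Since the steps are at most $3\ell$, we have $|z_i|\le2A$ on $[0,t]$, and \cref{Eq:drift} with $s=0$ gives the claim at time $t$.

If $t=t_0$, the right-hand side of \cref{Eq:entry} is at most $-A$, because $\frac\mu{24}h^{3/2}t_0\ge\frac\mu{96}h^{-1/2}\ge2A$. If $t=\tau<t_0$, then we are in Case I and $N_t=K-2$, so it is again at most $-A$. Hence $\zeta\le\min\{\tau,t_0\}$.

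Next, we show by induction that $t\le\tau$ and $z_t\le-A+1$ for all $\zeta\le t\le T$. Suppose that this holds up to some $t<T$. By \cref{Eq:exclude}, $x^0$ is not played in rounds $\zeta+1,\dots,t+1$. Thus $t+1\le\tau$ and $J_{t+1}=J_\zeta$. If $z_{t+1}>-A$, let $s\in[\zeta,t]$ be the last time with $z_s\le-A$. The bound on the steps gives $|z_i|\le2A$ on $[s,t+1]$, and \cref{Eq:drift} gives $z_{t+1}\le z_s+1\le-A+1$. This completes the induction.

Consequently, $x^0$ is not played after $t_0$, and every later round has regret $1-h$. Since $t_0\le T/4+1$, Case I proves part (a).

\subsection{Large exploration schedules}

To prove part (b), let $T'=\lceil T/2\rceil$. If $\beta_{T'}\le c_0h^{-1/2}$, then Case II applies to the first $T'$ rounds. The regret is then at least $(1-h)(T'-t_0)\ge T/5$ with probability at least $1-1/T$.

Otherwise, $\beta_t>c_0h^{-1/2}$ for all $t\ge T'$. Take the fixed arms $(1,0)$ and $(1/2,0)$, and $\theta_t\equiv(-c_0/2,0)$. The matrices are diagonal, so only the first coordinate matters. We have $f(v+1/4)\ge v+1/8$ for $1\le v\le1/(4h)$. By monotonicity, for all $t\ge2/h$,
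\[
\frac1{4h}\le a_t\le\frac1h,\qquad(G_t)_{11}\le1-\frac h5 .
\]
For these $t$, we get $\E S_{t,1}^2\le(1-h/5)(\E S_{t-1,1}^2+1)$. For earlier $t$, we have $\E S_{t,1}^2\le t$. Hence $\E S_{t,1}^2\le5/h$ for all $t$. Also, $g(v)v\le f(v)$ gives $|y_t-S_{t,1}|\le c_0a_t/2$ by induction.

In a round $t\ge T'$, the score of $(1,0)$ is therefore at least
\[
-\frac{c_0}2-4h|S_{t-1,1}|+\beta_t\sqrt h\ \ge\ \frac{c_0}2-4h|S_{t-1,1}| .
\]
By Chebyshev's inequality, this is positive with probability at least $1/2$ when $q_0$ is small. The score of $(1/2,0)$ is exactly half that of $(1,0)$. On this event the algorithm plays $(1,0)$ and incurs regret $c_0/4$. Thus $\E\,\mathrm{Reg}_T\ge c_0T/16$. \qed

\end{document}
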